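# A $2^{(1+o(1))\sqrt{\log_2 n}}$ Gap Between High-Order Path-Following and the Length of the Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $r$-order wide-neighborhood algorithm of Hung and Ye takes $O(\sqrt nL)$ iterations once $r$ is at least of order $\log n$. A natural instance-wise substitute for $\sqrt nL$ is the length $\Lambda$ of the central path in the logarithmic $\ell_\infty$ metric. We determine how close the algorithm comes to it. We construct linear programs with real data and $\Lambda=O(1)$ on which a fixed reduction of the gap takes $\Omega(2^{\sqrt{\log_2n}}/\sqrt{\log n})$ iterations, for every order $20\log_2n\le r\le n$ and all step-sizes up to the maximal one. Order one achieves the same reduction in a single iteration. Conversely, with $r\ge20\log_2n$, a centered start and steps damped by a constant factor, $(1+\Lambda)2^{(1+o(1))\sqrt{\log_2n}}$ iterations suffice on every instance. For paths whose coordinates vary by a factor at most $1+\delta$, we bound the worst case of the damped algorithm above and below by powers of $n$ whose exponents are both asymptotic to $1/(2\log_2(1/\delta))$ as $\delta\to0$.

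**Key words:** Linear programming, central path, power-series algorithm, wide neighborhood, lower bound.

## 1 Introduction

We study the primal-dual pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

with $x,s\in R^n$. Write $z=(x,s)$, let $e$ be a vector of ones, and read products, quotients and logarithms of vectors componentwise. The central path consists of the positive feasible points $z(\mu)$ with $xs=\mu e$. For $\beta\in(0,1)$, its wide neighborhood is given by $xs\ge\beta(x^Ts/n)e$.

Hung and Ye [7], building on Monteiro, Adler and Resende [11] and on the homogeneous self-dual model [15], move through this neighborhood along Taylor polynomials of degree $r$. Their Algorithm 1 reduces $\mu$ from $1$ to $2^{-L}$ in $O(n^{(r+1)/(2r)}L)$ iterations. This bound is $O(\sqrt nL)$ when $r=\Omega(\log n)$, and in particular for their choice $r=n$.

The wide neighborhood restricts each coordinate separately, so one may hope that only the fastest coordinate limits the step. Define the *speed* and the *length* of the path by

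$$V(\mu)=\Big\|\frac{d\ln z(\mu)}{d\ln\mu}\Big\|_\infty,\qquad \Lambda=\int_{2^{-L}}^1V(\mu)\,\frac{d\mu}{\mu}.$$

The primal and dual halves of this derivative are orthogonal and add up to $e$. Hence

$$1/2\le V\le\sqrt n. \tag{1}$$

Thus $\Lambda\le\sqrt nL$, and $\Lambda$ may be as small as $O(L)$.

Three lines of earlier work are relevant. The first gives instance-wise bounds. Sonnevend, Stoer and Zhao [13, 16] bound first-order methods by a curvature integral, which Monteiro and Tsuchiya [12] studied further. That integral uses an $\ell_2$ norm, and it dominates $\Lambda$ up to an additive $O(L)$. Allamigeon et al. [2] match the straight-line complexity of the path up to a polynomial factor.

The second gives lower bounds. Todd and Ye [14] obtain $\Omega(n^{1/3})$ for long-step methods. Deza, Nematollahi and Terlaky [5] obtain $\sqrt n$ up to logarithms, and Allamigeon et al. [1] obtain an exponential bound for very large data. In [1, 5] the coordinates repeatedly change by large factors, so $\Lambda$ is itself large.

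The third uses nonlinear subproblems. Liu and Sidford [10] observe, for flows, that a stretch of the path on which all coordinates stay within a few percent can be crossed with polylogarithmically many linear systems. Jiang, Kyng and Zöcklein [8] take long steps for general linear programs by solving a fixed-point equation.

The observation in [10] makes $\Lambda$ a realistic target. Can $\sqrt nL$ be replaced by $\Lambda$, perhaps up to logarithms, for the power-series algorithm?

We show that it cannot, and we find the loss. Let $20\log_2n\le r\le n$.

- There are instances with $\Lambda=O(1)$ that need $\Omega(2^{\sqrt{\log_2n}}/\sqrt{\log n})$ iterations, under the maximal step of [7] or any shorter steps (Theorem 8).
- With a centered start and damped steps, $(1+\Lambda)2^{\sqrt{\log_2n}+O(\log^{1/4}n)}$ iterations suffice on every instance (Theorem 13).
- The same two theorems treat paths confined to a box of small relative width $\delta$. There the loss is a power of $n$, and the two exponents agree asymptotically as $\delta\to0$.

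In both families of examples, order one completes the required reduction in one iteration. To our knowledge, neither side of this comparison with $\Lambda$ was known for power-series methods. Data are real and arithmetic is exact throughout.

Section 2 recalls the algorithm. Section 3 constructs the examples, and Section 4 analyzes them. Section 5 proves the matching upper bounds, and Section 6 lists consequences and limitations.

## 2 The $r$-Order Algorithm

Let $\mathcal A=z^0+\mathcal V$, where $z^0>0$, $x^0s^0=e$, and $\mathcal V\subset R^{2n}$ is an $n$-dimensional subspace with $u^Tv=0$ for all $(u,v)\in\mathcal V$. The primal and dual equations with a centered feasible start have this form. So does the homogeneous self-dual model started at the all-ones point, with $(\tau,\kappa)$ counted as one of the $n$ pairs; see [15] and [7, Section 2 and (22)]. For each $w>0$ there is exactly one positive $z\in\mathcal A$ with $xs=w$, and it depends analytically on $w$ [9]. We call $w$ its *weight*.

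Fix $\beta,\gamma\in(0,1)$. At an iterate $z^k$ with $\mu^k=(x^k)^Ts^k/n$, put

$$\mu^k(\alpha)=(1-\alpha(1-\gamma))\mu^k,\qquad w^k(\alpha)=\mu^k(\alpha)e+(1-\alpha)(x^ks^k-\mu^ke). \tag{2}$$

**Algorithm 1 of [7]**

1. Compute the *arc* $z^k(\alpha)$, the unique polynomial of degree at most $r$ with values in $\mathcal A$ such that $z^k(0)=z^k$ and $x^k(\alpha)s^k(\alpha)\equiv w^k(\alpha) \pmod{\alpha^{r+1}}$.
2. Let $\bar\alpha^k$ be the supremum of those $a<1/(1-\gamma)$ for which the arc over $[0,a]$ lies in the wide neighborhood.
3. Choose $\alpha^k\in(0,\bar\alpha^k]$ and set $z^{k+1}=z^k(\alpha^k)$.

The gap along the arc is $n\mu^k(\alpha)$. Rule (26) of [7] is $\alpha^k=\bar\alpha^k$. The *damped* rule is $\alpha^k=\min\{\bar\alpha^k,1\}/100$.

A centered feasible start can be scaled to $x^0=s^0=e$, so that $b=Ae$ and $c=e$. The homogeneous algorithm then coincides with the feasible one and has $\tau^k=1$, $\kappa^k=\mu^k$. Indeed, the feasible directions solve (18)–(21) of [7] together with $d_\tau^{(j)}=0$, $d_\kappa^{(1)}=-(1-\gamma)\mu^k$, and $d^{(j)}_\kappa=0$ for $j\ge2$. It therefore suffices to construct feasible examples.

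We use two forms of Bernstein's ellipse inequality [4]. Suppose a vector polynomial of degree at most $m$ has norm at most $1$ on $[-1,1]$. Then its norm at a complex point $t$ is at most $\exp(m|t|)$, and it is at most $(3+\sqrt8)^m$ if $|t+1|\le2$.

**Lemma 1.** *If $0<a\le\min\{\bar\alpha^k,1\}$, then for all complex $|\alpha|\le a/70$,*
$$\|x^k(\alpha)s^k(\alpha)-w^k(\alpha)\|_\infty\le n\mu^k2^{-r}.$$

**Proof.** On $[0,a]$ both terms have coordinates in $[0,n\mu^k]$. Their difference has degree at most $2r$, so it is bounded by $34^rn\mu^k$ on $|\alpha|\le a$. It vanishes to order $r+1$ at zero, and the Schwarz lemma gives the claim. □

From now on $n$ is sufficiently large in terms of the fixed parameters, and $o(1)$ refers to $n\to\infty$.

## 3 Construction of the Examples

A *network* has blocks $i$, each with two variables $(p_i,q_i)$, a weight $p_i^2-q_i^2$, and a positive integer multiplicity $m_i$. Its equations are

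$$q-q^0=G(p-p^0), \tag{3}$$

where $p^0>0$ and all weights at $(p^0,q^0)$ equal one. Put $\|p\|_m^2=\sum_i m_ip_i^2$.

The linear program of the network has $m_i$ copies of each of $x_i^\pm=p_i\pm q_i\ge0$. Its constraints are (3) and equality of the copies. Each copy of $x_i^\pm$ has cost $p_i^0\mp q_i^0$.

**Lemma 2.** *Let $G$ be orthogonal for $\|\cdot\|_m$, and start at $(p^0,q^0)$. Then the central path and all arcs have the form $x_i^\pm=p_i\pm q_i$, $s_i^\pm=p_i\mp q_i$, with $(p,q)$ satisfying (3).*

**Proof.** Such an $s$ satisfies the dual equations. Indeed, the inner product of $s-c$ with the primal direction given by $(\Delta p,G\Delta p)$ is
$$2\langle p-p^0,\Delta p\rangle_m-2\langle G(p-p^0),G\Delta p\rangle_m=0.$$
The products $x_i^\pm s_i^\pm$ are the block weights. Their Jacobian with respect to $p$ is $2(\operatorname{diag}(p)-\operatorname{diag}(q)G)$, which is invertible when all $|q_i|<p_i$. Hence the stated form persists under small changes of the block weights. It also survives limits and Taylor truncation. □

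These are the coordinates of the Chen–Harker–Kanzow–Smale smoothing, which [8] also uses with an orthogonal matrix. Steering a path by repeated constraints comes from [5], and the folding chain below resembles those in [3, 5].

### The core

Fix $\delta>0$ below a small absolute constant, and fix $\chi\in\{1/2,1\}$. For a large integer $K$ set

$$\ell=4^K,\qquad D=3000K,\qquad D_j=(2/3)^{K-j}D,$$
$$\delta_j=\delta\chi^j\exp(-2D_j)\quad(0\le j<K),\qquad \delta_K=\delta2^{-K}.$$

Let $a_j=\sqrt{1+\delta_j^2}$ and $g_j=2\delta_{j+1}/(a_j-1)$. Then $1\le\delta_{j+1}/\delta_j^2\le g_j\le6\delta_{j+1}/\delta_j^2$.

The core has the $d=K+\ell+2$ blocks $*,0,1,\dots,K+\ell$, with equations

$$\begin{aligned}
q_*&=0,\qquad q_0=\delta_0(1-p_*),\\
q_{j+1}&=g_j(p_j-p_*)-\delta_{j+1}p_*\qquad(0\le j\le K-2),\\
q_K&=g_{K-1}(p_{K-1}-p_*)-2\delta_Kp_*,
\end{aligned} \tag{4}$$

$$q_{j+1}=p_j-p_*\qquad(K\le j<K+\ell). \tag{5}$$

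Each of the blocks $0,\dots,K-1$ doubles the frequency of a small oscillation. Block $K$ turns the result into complex branch points. The blocks after it, called *guards*, keep the weight of block $K$ from growing too much.

When all weights equal $\mu$, the equations can be solved in order, using $p_i=\sqrt{\mu+q_i^2}$. This *ideal solution* has $\hat p_*=\sqrt\mu$ and

$$\hat q_j=\delta_j\sqrt\mu\,u_j\quad(j<K),\qquad \hat q_K=\delta_K\sqrt\mu\,(u_K-1), \tag{6}$$

where

$$u_0=\mu^{-1/2}-1,\qquad u_{j+1}=F_j(u_j),\qquad F_j(u)=2\,\frac{\sqrt{1+\delta_j^2u^2}-1}{a_j-1}-1.$$

Take $(p^0,q^0)$ to be its value at $\mu=1$. There $u_0=0$, $u_1=-1$, and $u_j=1$ for $j\ge2$. So $(p_j^0,q_j^0)=(1,0)$ for $j\ge K$.

Choose the multiplicities

$$m_j=K+\ell+1-j\ \ (j\ge K),\qquad m_j=\lceil2g_j^2\rceil m_{j+1}\ \ (j<K),\qquad m_*=5Km_0+(\ell+1)^3,$$

and let $M$ be their sum. The linear part $G_0$ of (4)–(5) has norm at most one for $\|\cdot\|_m$. To see this, note that for $j<K$ the coefficient of $p_*$ in $q_{j+1}$ is at most $2g_j$ in modulus. Hence

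$$m_{j+1}(G_0p)_{j+1}^2\le\begin{cases}m_jp_j^2+4m_jp_*^2,&j<K,\\ m_jp_j^2+m_jm_{j+1}p_*^2,&j\ge K.\end{cases}$$

Also $m_0(G_0p)_0^2\le m_0p_*^2$. The coefficients of $p_*^2$ add up to at most $m_*$.

### Making the matrix orthogonal

An orthogonal completion of $G_0$ feeds signals back into the core. We arrange that the algorithm sees none of this feedback for $2^K$ iterations.

A square matrix $T$ of Euclidean norm at most one has the orthogonal dilation [6]
$$\begin{pmatrix}T&(I-TT^T)^{1/2}\\(I-T^TT)^{1/2}&-T^T\end{pmatrix}.$$
After rescaling, we obtain $d\times d$ matrices $G_1,G_2,G_3$ such that, for all $p,\iota\in R^d$,

$$\|G_0p+G_1\iota\|_m^2+M\|G_2p+G_3\iota\|_2^2=\|p\|_m^2+M\|\iota\|_2^2. \tag{7}$$

Add $H=4^{3K}$ *absorber* blocks $(P_i,Q_i)$, $1\le i\le H$, each of multiplicity $M$. Add also $3K$ *taper* blocks $(\tilde p_t,\tilde q_t)$, $0\le t<3K$, of multiplicities $MH/4^t$. All new blocks start at $(1,0)$. Let $\bar P$ be the mean of the $P_i$, and form the Helmert contrasts

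$$\Gamma_i=\sqrt{\frac{H-i}{H-i+1}}\Big(P_i-\frac1{H-i}\sum_{l>i}P_l\Big),\qquad 1\le i<H.$$

They satisfy $\sum P_i^2=H\bar P^2+\sum\Gamma_i^2$. Put $\iota=(\Gamma_{H-d},\dots,\Gamma_{H-1})$. With $(p,q)$ denoting the core variables, the full network is

$$\begin{aligned}
q-q^0&=G_0(p-p^0)+G_1\iota,\\
(Q_1,\dots,Q_d)&=G_2(p-p^0)+G_3\iota,\\
Q_{d+1}&=2(\tilde p_{3K-1}-1),\qquad Q_{i+d+1}=\Gamma_i\quad(1\le i<H-d),\\
\tilde q_0&=\bar P-1,\qquad \tilde q_{t+1}=2(\tilde p_t-1)\quad(0\le t<3K-1).
\end{aligned} \tag{8}$$

By (7) and the Helmert identity, its linear part is orthogonal for the multiplicity norm. So Lemma 2 applies.

The program has at most $6MH=2^{O(K)}m_0$ variables. Moreover,

$$\prod_{j<K}g_j^2\le m_0\le(\ell+1)3^K\prod_{j<K}g_j^2,\qquad \prod_{j<K}g_j\le6^K\frac{\delta_K}{\delta_0}\prod_{j<K}\delta_j^{-1}.$$

Since $\sum_{j<K}D_j\le2D$, the number of variables is at most

$$(C/\delta)^{2K}\chi^{-K^2} \tag{9}$$

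for an absolute constant $C$.

Given $n$, take the largest $K$ for which (9) is at most $n$. Pad the program to $n$ variables, giving each new variable the constraint $x_i=1$ and cost one. Its dual slack equals the current value of $\mu$ on every arc, so it affects nothing else. Call the result $LP(n,\delta,\chi)$. For fixed $\delta$ we have $K\to\infty$ and $\log n=O(K^2)$. In particular, $n<2^{2^K}$.

## 4 Complexity Analysis of the Examples

We first show that the feedback vanishes exactly.

**Lemma 3.** *Let $r\le n$ and $k<2^K$. Then $\iota=0$ along the $k$th arc, so that (4)–(5) hold on it. At the $k$th iterate, $p_K\le(\ell+1)p_*$.*

**Proof.** Call a point *quiet from $f$* if $Q_i=0$ and $P_i=P_H$ for all $i\ge f$. The start is quiet from $1$.

If an iterate is quiet from $f$, then the blocks $i\ge f$ have a common weight polynomial (2). Along the arc they therefore satisfy
$$(P_i-P_H)(P_i+P_H)\equiv Q_i^2-Q_H^2\pmod{\alpha^{r+1}}.$$
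Suppose $\alpha^m$ divides every $Q_i$ with $i\ge f'$, where $f'\ge f$. Then $\alpha^{\min\{2m,r+1\}}$ divides $P_i-P_H$ and $\Gamma_i$ for $i\ge f'$. By (8), it divides $Q_i$ for $i\ge f'+d+1$.

Start with $m=1$ and repeat this $2^K$ times. Since the degrees are at most $r<2^{2^K}$, the whole arc is quiet from $f+2^K(d+1)$. Thus the first $2^K$ arcs are quiet from $1+4^K(d+1)\le H-d$, and $\iota=0$ on them.

The same argument applies to (5), with block $*$ in place of block $H$ and shift one in place of $d+1$. It starts at $f=K$ and gives $p_{K+\ell}=p_*$. Positivity gives $p_j-p_*=q_{j+1}<p_{j+1}$ for $K\le j<K+\ell$. Summing proves the last claim. □

Next we write the ideal solution in terms of angles. Define

$$\psi_j(\theta)=\int_0^\theta\sqrt{(1+1/\Pi)(1+a_j/\Pi)}\;d\varphi,\qquad \Pi=\sqrt{1+\delta_j^2\cos^2\varphi}.$$

Differentiation shows that $\psi_j(\theta)=\arccos F_j(\cos\theta)$ on $[0,\pi/2]$. The identity $\cos\psi_j(\theta)=F_j(\cos\theta)$ then continues analytically. Hence $u_j=\cos\theta_j$, where
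$$\theta_0(\mu)=\arccos(\mu^{-1/2}-1),\qquad \theta_{j+1}=\psi_j(\theta_j).$$

**Lemma 4.** *For $\mu\in[1-\delta,1]$ put $R(\mu)=D/(2\theta_K'(\mu))$.*

*(a) The function $\theta_K$ is increasing, and $R(\mu)=o(1)$ uniformly. On the disc $|\zeta-\mu|\le R(\mu)$, each $\theta_j$ with $j\le K$ is holomorphic and satisfies*
$$|\theta_j'(\zeta)/\theta_j'(\mu)-1|\le1/2,\qquad |\theta_j(\zeta)-\theta_j(\mu)|\le D_j.$$
*Consequently $|\hat q_j(\zeta)|\le2\delta$ there for $j<K$.*

*(b) $\theta_K(1)-\theta_K(1-\delta)\ge\delta2^K/4$.*

*(c) If $\chi=1/2$, then $\theta_j'(\mu)=O(2^j)$.*

**Proof.** Put $\epsilon_j=\delta^2\chi^{2j}\exp(-2D_j)$. On the strip $|\operatorname{Im}\theta|\le D_j+1$ we have $\delta_j^2\cos^2\theta=O(\epsilon_j)$, and so $\ln(\psi_j'/2)=O(\epsilon_j)$. By Cauchy's estimate, $(\ln\psi_j')'=O(\epsilon_j)$ on $|\operatorname{Im}\theta|\le D_j$.

On the real line $\psi_j'\ge3/2$, while $1/2\le\theta_0'(\mu)\le1$. Therefore $R\le D(2/3)^K$ and $\theta_j'(\mu)R\le D_j/2$.

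Suppose the two inequalities in (a) hold for all indices below $j$. Then $\theta_j$ is holomorphic on the disc, and the chain rule gives
$$|\ln\theta_j'(\zeta)-\ln\theta_j'(\mu)|=O\Big(R+\sum_{i<j}\epsilon_iD_i\Big)=o(1)+O(\delta^2)\le1/3.$$
Here $\sum D_i\exp(-2D_i)=O(1)$ because the $D_i$ form a geometric sequence. This proves the first inequality for $j$, and integration proves the second.

For (b), note that $\psi_j'$ is even and $\pi$-periodic, and that $\psi_j(\pi/2)=\pi$. So $\psi_j(\theta)-2\theta$ is periodic, and it is $O(\delta^2)$ on the real line. Hence $2^{-K}\theta_K=\theta_0+O(\delta^2)$. Now use $\theta_0(1)-\theta_0(1-\delta)\ge\delta/2$.

Part (c) holds because $\sum\epsilon_j=O(1)$ when $\chi=1/2$. □

**Lemma 5.** *Let $\zeta$ lie in one of these discs, and let $\epsilon\le n^{-2}$. Solve (4) in order, allowing an additive error at most $\epsilon$ in each equation, and using $p_i=\sqrt{w_i+q_i^2}$ with $|w_i-\zeta|\le\epsilon$. Then each variable appearing in (4) is within $n\epsilon$ of its ideal value at $\zeta$.*

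**Proof.** Let $\Delta$ denote deviation from the ideal value. As long as $|w_i-1|,|q_i|\le1/4$, we have $|\Delta p_i|\le\epsilon+|\Delta q_i|/2$. This gives $|\Delta p_*|\le3\epsilon/2$, $|\Delta q_0|\le3\epsilon$, and

$$|\Delta q_{j+1}|\le g_j\big(|\Delta q_j|/2+5\epsilon\big). \tag{10}$$

By induction, $|\Delta q_j|\le10\epsilon\prod_{i<j}g_i\le10\sqrt n\,\epsilon$. This also keeps $|q_j|\le1/4$ for $j<K$. □

The true central path does feel the feedback, but only slightly.

**Lemma 6.** *For $\mu\in[1-\delta,1]$, the central path satisfies $\|z(\mu)/z(1)-e\|_\infty\le7\delta$. Also $V(1)=O(1)$. If $\chi=1/2$, then $V=O(1)$ on the whole interval. The constants are absolute.*

**Proof.** Consider a subinterval $[\mu_1,1]$ on which every block has $|q|\le1/10$. There every block satisfies
$$0\le p-\sqrt\mu\le q^2,\qquad p'=(1/2+qq')/p,$$
and all derivatives are $O(\sqrt n)$ by (1).

The first relation gives $|\Gamma_i|\le\max_{l\ge i}Q_l^2$. Thus $|Q_l|\le10^{-2^j}$ for $l\ge1+j(d+1)$. Taking $j=4^K$, we get $|Q_l|\le n^{-20}$ and $P_l'=1/(2\sqrt\mu)+O(n^{-19})$ for $l\ge H-d$. By (7), the vectors $G_1\iota$ and $G_3\iota$ and their derivatives have entries at most $n^{-10}$ in modulus.

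Lemma 5 now puts the variables of (4) within $n^{-9}$ of their ideal values. Together with (5), this gives $|q|\le2\delta$ and $|p-1|\le\delta$ throughout the core. By (7),
$$\|(Q_1,\dots,Q_d)\|_2\le\|p-p^0\|_\infty+\|\iota\|_2\le3\delta.$$
Let $Y$ be the largest $|q|$ in the absorber and the taper. Equations (8) give $Y\le\max\{3\delta,2Y^2\}$, so $Y\le3\delta$.

These bounds are strictly below $1/10$, so by continuity we may take $\mu_1=1-\delta$. Every coordinate is then within $4\delta$ of one, and within $2\delta$ of one at the start. The first claim follows.

For the derivatives, the formula for $p'$ gives $|p_i'-\hat p_i'|\le n^{-8}+|q_i'-\hat q_i'|/2$ for $i=*,0,\dots,K-1$. So (10) holds for derivatives with $\epsilon=n^{-8}$, and $|q_j'-\hat q_j'|\le n^{-7}$ for $j\le K$. By (6),
$$\hat q_j'=O\big(\delta_j(1+\theta_j'|\sin\theta_j|)\big).$$
This is $O(1)$ at $\mu=1$, where $\sin\theta_j=0$ for $j\ge1$. If $\chi=1/2$, it is $O(1)$ everywhere by Lemma 4(c).

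In either case, let $Y'$ be the largest $|q'|$ over all blocks. Then every $|p'|\le1+Y'/5$. Each guard, absorber or taper equation gives $|q'|\le2\max|p'|+1\le3+2Y'/5$. Hence $Y'=O(1)$. □

We now bound the step. An arc that went too far would provide a holomorphic square root of a function with a simple zero.

**Proposition 7.** *Let $20\log_2n\le r\le n$. If $k<2^K$ and $\mu^k\ge1-\delta$, then*
$$\mu^k-\mu^k(\bar\alpha^k)<R(\mu^k)/2.$$

**Proof.** We use induction on $k$, carrying the additional assertion that the weights at the $k$th iterate satisfy

$$|w_i-\mu^k|\le20k\,2^{-r}\qquad(i=*,0,\dots,K-1). \tag{11}$$

This is clear for $k=0$. Write $\mu=\mu^k$ and $R=R(\mu)$, and use $\zeta=\mu^k(\alpha)$ as the variable.

On $|\zeta-\mu|\le R$ we have $\alpha=o(1)$. So the weight polynomials of the blocks in (11) are within $n^{-17}$ of $\zeta$. By Lemma 5, equations (4) with these weights have a holomorphic solution within $n^{-16}$ of the ideal one. Its components in these blocks are bounded by $2$.

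By Lemma 3, the corresponding components of the arc satisfy the same triangular equations modulo $\alpha^{r+1}$. They are therefore the Taylor polynomials of this solution. On $|\zeta-\mu|\le R/2$ their truncation error is at most $2^{1-r}$. Since $g_{K-1}\le\sqrt n$, on this smaller disc the arc satisfies

$$|p_i^2-q_i^2-w_i(\alpha)|\le20\cdot2^{-r}\quad(i=*,0,\dots,K-1),\qquad q_K^2=\hat q_K^2+o(1). \tag{12}$$

Let $\omega$ be the weight of block $K$ at the iterate. The neighborhood condition, Lemma 3 and (11) give
$$\beta/2\le\omega\le2(\ell+1)^2.$$

Suppose the arc stays in the neighborhood down to $\zeta=\mu-R/2$. By Lemma 1, (6) and (12), on the disc $|\zeta-\mu|\le R/140$ we have

$$\frac{p_K^2}{\omega}=1+\frac{\delta_K^2\zeta}{\omega}\big(1-\cos\theta_K(\zeta)\big)^2+o(1). \tag{13}$$

Lemma 4(a) gives $|\theta_K(\zeta)-\theta_K(\zeta')|\ge\theta_K'(\mu)|\zeta-\zeta'|/2$ on this disc. So $\theta_K$ is injective there, and its image contains the open disc of radius $D/560>5K$ about $\theta_K(\mu)$. We may use $\theta=\theta_K(\zeta)$ as a coordinate.

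Put $T=\ln(2\sqrt{\omega/\mu}/\delta_K)$. The bounds on $\omega$ show that $T\to\infty$ uniformly and that $T\le3K$. Choose $\theta^*$ with imaginary part $T$ and with real part an odd multiple of $\pi/2$ nearest to $\theta_K(\mu)$. The disc $|\theta-\theta^*|\le1$ lies in the image. On it,
$$(1-\cos\theta)^2=\tfrac14\exp(-2\mathrm i\theta)(1+o(1)),\qquad \exp(-2\mathrm i\theta^*)=-\frac{4\omega}{\mu\delta_K^2}.$$
Thus (13) becomes
$$p_K^2/\omega=1-\exp(-2\mathrm i(\theta-\theta^*))+o(1).$$
By Rouché's theorem, $p_K^2$ has exactly one zero in this disc, counted with multiplicity. That is impossible for the square of a holomorphic function.

The step therefore ends inside the disc where (12) holds. Together with (2), this gives (11) for $k+1$. □

**Theorem 8.** *There are absolute constants $C,\delta^*>0$ with the following property. Fix $\beta,\gamma\in(0,1)$ and $0<\delta\le\delta^*$, and let $n$ be sufficiently large. Run Algorithm 1 on $LP(n,\delta,\chi)$ from its centered start until $\mu\le1-\delta$. Use any order $20\log_2n\le r\le n$ and any steps $\alpha^k\in(0,\bar\alpha^k]$.*

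*(a) If $\chi=1/2$, then $\Lambda=O(\delta)$ over $[1-\delta,1]$, and the number of iterations is*
$$\Omega\big(2^{\sqrt{\log_2n}}/\sqrt{\log n}\big).$$

*(b) If $\chi=1$, then each coordinate of the central path stays within relative distance $7\delta$ of its initial value over $[1-\delta,1]$, and the number of iterations is*
$$\Omega\big(n^{1/(2\log_2(C/\delta))}/\log n\big).$$

*The constants in $\Omega$ depend only on $\delta$. If also $\delta\le\delta^*\sqrt{1-\beta}$, then on both instances the algorithm with $r=1$ and the maximal step needs one iteration.*

**Proof.** By Proposition 7 and Lemma 4(a), each of the first $2^K$ iterations lowers $\theta_K(\max\{\mu,1-\delta\})$ by at most $D$. By Lemma 4(b), at least $\delta2^K/(12000K)$ iterations are needed.

By (9), $K=\sqrt{\log_2n}-O(1)$ when $\chi=1/2$, and $K=\lfloor\log_2n/(2\log_2(C/\delta))\rfloor$ when $\chi=1$. This gives the two counts. The statements about the path follow from Lemma 6.

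For $r=1$, the first arc is $z(1)-tz'(1)$ with $t=\alpha(1-\gamma)$. Its products are at least $1-t-V(1)^2t^2$. This is at least $\beta(1-t)$ for all $t\le\delta$, provided $V(1)^2\delta^2\le(1-\beta)/2$. □

## 5 The Damped Algorithm and Its Complexity

We return to an arbitrary $\mathcal A$. Fix $\mu_0>0$ and put
$$t=\mu/\mu_0-1,\qquad \xi(t)=z(\mu)/z(\mu_0)-e.$$
The map $(u,v)\mapsto u+v$ is an isometry from the scaled subspace $\mathcal V/z(\mu_0)$ onto $R^n$. Let $J$ be its inverse, extended to complex vectors, and write $B(u,v)=uv$. In these coordinates, the points of $\mathcal A$ with products $\mu_0((1+t)e+f)$ are the solutions of

$$\xi=J(te+f-B(\xi)). \tag{14}$$

The nonlinearity satisfies

$$\|B(\xi)-B(\tilde\xi)\|_2\le\sqrt2\max\{\|\xi\|_\infty,\|\tilde\xi\|_\infty\}\,\|\xi-\tilde\xi\|_2. \tag{15}$$

Let $\eta=1/100$. Call $\rho\in(0,1/4]$ *safe at $\mu_0$* if some real vector polynomial $\phi$ satisfies
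$$\|\phi\|_\infty\le4\eta,\qquad \|\phi-J(te-B(\phi))\|_2\le6\eta\qquad\text{for all complex }|t|\le\rho.$$
The choice $\phi=0$ shows that $6\eta/\sqrt n$ is always safe.

Let $\rho$ be safe, $|t|\le\rho$ and $\|f\|_2\le\eta$. By (15), the right side of (14) is a $1/2$-contraction of the $\ell_2$ ball of radius $14\eta$ about $\phi(t)$. So (14) has a solution of $\ell_\infty$ norm at most $1/5$. It is holomorphic in $(t,f)$, real for real arguments, and $2$-Lipschitz in $f$.

We obtain large safe radii from approximation on the real line. For $h\le1/2$ and real $m\ge1$, let $E_m(h)$ be the least value of $\sup_{-h\le t\le h}\|\xi(t)-\phi(t)\|_2$ over real polynomials $\phi$ of degree at most $m$.

**Lemma 9.** *If $\|\xi\|_\infty\le\eta$ on $[-h,h]$ and $E_m(h)\le\eta$, then $h/(2m)$ is safe.*

**Proof.** On $[-h,h]$, a best approximant has $\|\phi\|_\infty\le2\eta$. Its residual $\phi-J(te-B(\phi))$ has degree at most $2m$, and by (14)–(15) it has norm at most $2\eta$. On the disc of radius $h/(2m)$, Bernstein's inequality increases these bounds by at most $\exp(1/2)$ and $\exp(1)$. □

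**Lemma 10.** *If $\|\xi\|_\infty\le\delta$ on $[-h,h]$ and $0<\epsilon\le1$, then*
$$E_{2(1+\epsilon)m}(h)\le17\delta\epsilon^{-2}E_m(h).$$

**Proof.** Put $m'=\lfloor m\rfloor$ and $l=\lfloor\epsilon m'\rfloor+1$. Let $\phi$ be the de la Vallée Poussin mean [4] of the Chebyshev partial sums of $\xi$ of degrees $m',\dots,m'+l-1$. This operator reproduces polynomials of degree $m'$. As a combination of two Fejér means, it has norm at most $1+2m'/l\le3/\epsilon$, whichever norm is used on the values.

Thus $\|\phi\|_\infty\le3\delta/\epsilon$ and $\|\phi-\xi\|_2\le4E_m(h)/\epsilon$. The polynomial $J(te-B(\phi))$ has degree at most $2(1+\epsilon)m$, and (14)–(15) bound its distance from $\xi$ as claimed. □

For small $\delta$, define
$$\sigma(\delta)=\frac{\log_2(2+2\epsilon)}{2\log_2(\epsilon^2/(17\delta))},\qquad \epsilon=\frac1{\log_2(1/\delta)}.$$
Then $\sigma(\delta)\sim1/(2\log_2(1/\delta))$ as $\delta\to0$. Below, $\Phi$ denotes a quantity of the form $2^{\sqrt{\log_2n}+O(\log^{1/4}n)}$.

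**Lemma 11.** *(a) If $\|\xi(t)\|_\infty\le\eta|t|/h$ on $[-h,h]$, then $h/\Phi$ is safe.*

*(b) If $\delta$ is sufficiently small and $\|\xi\|_\infty\le\delta$ on $[-h,h]$, then $h/(8n^{\sigma(\delta)})$ is safe.*

**Proof.** For (b), start from $E_1(h)\le\eta\sqrt n$ and apply Lemma 10 until the error bound is at most $\eta$. The degree is then at most $4n^{\sigma(\delta)}$, and Lemma 9 applies.

For (a), we alternate between raising the degree and shrinking the interval. Put
$$\nu=\lceil(\log_2n)^{1/4}\rceil,\qquad m=\lceil\log_2n\rceil+9,\qquad h_i=h2^{-i(\nu+5)},$$
and let $S=(2+2/\nu)^\nu\le3\cdot2^\nu$. For $i\ge1$, applying Lemma 10 $\nu$ times with $\epsilon=1/\nu$ gives
$$E_{Sm}(h_i)\le\big(17\nu^2\eta2^{-i(\nu+5)}\big)^\nu E_m(h_i)\le2^{-(i-1)\nu^2-1}E_m(h_i).$$

A best approximant of degree at most $Sm$ has norm at most $\sqrt n$ on $[-h_i,h_i]$. So its norm is at most $\sqrt n\exp(m)$ on the disc of radius $h_i/S$. Since $h_{i+1}\le h_i/(8S)$, truncating it at degree $m$ costs at most $\sqrt n\,2^{-m}\le\eta/4$ on $[-h_{i+1},h_{i+1}]$. Therefore
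$$E_m(h_{i+1})\le2^{-(i-1)\nu^2-1}E_m(h_i)+\eta/4.$$

Take $I=\lceil\sqrt{\log_2n}/\nu\rceil+1$, so that $\nu^2I(I-1)\ge\log_2n$. As $E_m(h_1)\le\eta\sqrt n$, we obtain $E_m(h_{I+1})\le\eta$. Finally $(I+1)(\nu+5)=\sqrt{\log_2n}+O(\nu)$, and Lemma 9 completes the proof. □

**Lemma 12.** *Let $r\ge20\log_2n$ and use the damped rule. Then, for all $k$:*

*(a) $\|x^ks^k/\mu^k-e\|_2\le n^{-15}$.*

*(b) If $\rho$ is safe at $\mu_0$ and $|\mu^k/\mu_0-1|\le\rho/2$, then $\alpha^k\ge\rho/600$.*

**Proof.** Assume (a) for some $k$; it is clear for $k=0$. For complex $|\alpha|\le\rho/3$, the data
$$t=\mu^k(\alpha)/\mu_0-1,\qquad f=(1-\alpha)(x^ks^k-\mu^ke)/\mu_0$$
satisfy $|t|\le\rho$ and $\|f\|_2\le2n^{-15}$. So (14) has a holomorphic solution bounded by $1/5$. At $\alpha=0$ it represents $z^k$, because a positive point is determined by its weight.

The arc is the Taylor polynomial of this solution, and on $[0,\rho/6]$ the scaled truncation error is at most $2^{-r}$. The arc is thus positive there, with products $(1+o(1))\mu^k(\alpha)$. Hence $\bar\alpha^k\ge\rho/6$, which proves (b). In particular, $\alpha^k\ge10^{-4}/\sqrt n$.

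By Lemma 1 and (2), for $0\le\alpha\le\alpha^k$,

$$\|x^k(\alpha)s^k(\alpha)/\mu^k(\alpha)-e\|_2\le(1-\gamma\alpha)n^{-15}+2n^{3/2}2^{-r}. \tag{16}$$

At $\alpha=\alpha^k$ this gives (a) for $k+1$. □

**Theorem 13.** *Fix $\beta,\gamma\in(0,1)$, and let $n$ be sufficiently large and $r\ge20\log_2n$. On any instance with a centered start, let $N$ be the number of damped iterations needed to reach $\mu\le2^{-L}$, where $L>0$.*

*(a) We have*
$$\Omega(\Lambda/r)\le N\le(1+\Lambda)\,2^{\sqrt{\log_2n}+O(\log^{1/4}n)}.$$

*(b) If $\delta$ is sufficiently small and each coordinate of the central path varies by a factor at most $1+\delta$ over $[2^{-L},1]$, then $N=O(n^{\sigma(\delta)}\log n)$.*

**Proof.** Let $\rho(\mu)$ be a measurable choice of safe radii, and let $\Delta_k=\ln(\mu^k/\mu^{k+1})$. Then $(1-\gamma)\alpha^k\le\Delta_k\le2(1-\gamma)\alpha^k$.

For $\mu\in[\mu^{k+1},\mu^k]$, either $\mu^k/\mu-1>\rho(\mu)/2$, or Lemma 12(b) applies with $\mu_0=\mu$. In both cases $\rho(\mu)\le600\Delta_k/(1-\gamma)$. Consequently,

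$$N\le1+\frac{600}{1-\gamma}\int_{2^{-L}}^1\frac{d\ln\mu}{\rho(\mu)}. \tag{17}$$

We may always arrange that $1/\rho=O(\sqrt n)$. Let $a(\mu)$ be the distance from $\ln\mu$ to the nearer end of $[-L\ln2,0]$.

For (b), this interval has length at most $2\delta$. Lemma 11(b) with $h=a/2$ gives $1/\rho=O(\min\{n^{\sigma(\delta)}/a,\sqrt n\})$. Insert this in (17).

For the upper bound in (a), extend $V$ by zero outside the interval. Let $V^*$ be its centered Hardy–Littlewood maximal function in the variable $\ln\mu$. Put $h=\eta/(8(1+V^*+1/a))$. Then $\|\xi(t)\|_\infty\le8V^*|t|\le\eta|t|/h$ on $[-h,h]$. By Lemma 11(a),
$$1/\rho\le\Phi\cdot\big(1+\min\{V^*,\sqrt n\}+\min\{1/a,\sqrt n\}\big).$$
By the weak-type maximal inequality, the set $\{V^*>\lambda\}$ has measure $O(\Lambda/\lambda)$. Also $L\ln2\le2\Lambda$ by (1). So the bracket integrates to $O((1+\Lambda)\log n)$, and the logarithm is absorbed in $\Phi$.

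For the lower bound in (a), consider iteration $k$ and real $\alpha\in[0,100\alpha^k]$. Orthogonality gives
$$(s^k)^Tx^k(\alpha)+(x^k)^Ts^k(\alpha)=n\mu^k+n\mu^k(\alpha)\le2n\mu^k.$$
So each coordinate of $z^k(\alpha)/z^k$ lies in $[0,3n]$. On the disc of radius $100\alpha^k/70$, it is bounded by $3n6^r$, and it has no zero by Lemma 1. The Borel–Carathéodory inequality bounds its logarithmic derivative by $O(r/\alpha^k)$ on $[0,\alpha^k]$. With respect to $\ln\mu$, this is $O(r/\Delta_k)$.

By (16) and the Lipschitz dependence on $f$ in (14), this part of the arc is within $O(n^{-15})$ of the central path in logarithmic coordinates. Cauchy's estimate on the safe disc of radius $6\eta/\sqrt n$ bounds the second derivatives of $\ln z$ with respect to $\ln\mu$ by $O(n)$. Difference quotients with increment $n^{-4}<\Delta_k/2$ now give $V=O(r/\Delta_k)$ throughout the step. Each iteration therefore covers length $O(r)$. □

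## 6 Conclusion

We draw the following points from Theorems 8 and 13.

- For the damped algorithm with a centered start and $20\log_2n\le r\le n$, the worst ratio $N/(1+\Lambda)$ is $2^{(1+o(1))\sqrt{\log_2n}}$. This is smaller than every power of $n$ and larger than every power of $\log n$. The maximal step does not avoid the loss.

- With $r=\lceil20\log_2n\rceil$, the quantity $1+\Lambda$ determines the damped iteration count on every instance up to a factor $n^{o(1)}$. By (17), the bound $O(1+\sqrt nL)$ is retained.

- The loss is due to the Taylor expansion. On both examples, iterate (14) with $\mu_0=1$, $t=-\delta$ and $f=0$, clipping the argument of $B$ to $[-1/5,1/5]$, in the spirit of the quadratic extension of [10]. By (15) this is a contraction, and by Lemma 6 its fixed point is the target. One factorization and $O(\log n)$ back-solves reach the target to inverse-polynomial accuracy.

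- A high order can be polynomially slower than order one. Our comparison concerns the first reduction of the gap by the factor $1-\delta$. The constant $C$ is very large and has not been optimized, so the examples say nothing about problems of practical size.

- We have not proved the upper bounds for the undamped rule. The lower bounds do not cover orders $2\le r<20\log_2n$ or Algorithm 2 of [7].
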